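\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mz}{\mathbb{M}_0}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Consistent scoring functions for Ripley's $K$-function:\\
classification and sample size bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known strictly consistent scoring functions for Ripley's
$K$-function ask the forecaster to report the intensity as well. We
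determine when this second report can be dropped, and at what price.
Consider stationary point processes with known dependence range $R$,
a bounded open window that admits translation edge correction, and a
radius $r\le R$. Then $K(r)$ is elicitable if and only if the diameter
of the window exceeds $R$. Without smoothness assumptions, we find all
consistent scoring functions in two cases: the window has no three
points at mutual distances above $R$, or the score is built from
points and pairs. In expectation they are Bregman functions weighted
by the squared intensity. In the same two cases, and for Poisson data,
we compute the smallest noise-to-signal ratio with which a wrong
forecast can be told from the truth. The formula diverges as the
diameter decreases to $R$. For small forecast errors it is
asymptotically sharp among all consistent scoring functions in every
window of diameter above $R$. Without stationarity no window is large
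enough: a consistent scoring function for the inhomogeneous $K(r)$
almost surely ignores the report.
\end{abstract}

\section{Introduction}

A forecast of a point pattern, be it of earthquakes, infections or
trees, makes two kinds of claims. It says how many points to expect,
and it says how they will interact. The usual summary of the second
claim is the $K$-function of \citet{Ripley1976}. Its appeal is that
the intensity has been divided out, so that dense and sparse patterns
can be compared. One would like to rank forecasts of $K$ in the same
spirit, without reference to the intensity.

Consistent scoring functions are the accepted tool for ranking
forecasts \citep{Gneiting2011}, and \citet{Brehmer2024} carried them
over to point processes. They note that the $K$-function is difficult
to treat, because it mixes the Palm distribution with the intensity
$\lambda$. Their Proposition~S3 therefore gives strictly consistent
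scoring functions for the pair $(\lambda,K)$ of a stationary process.
The $K$-function score of \citet{Heinrich2024} takes another route. It
evaluates the predictive distribution of an estimator of $K$, and so
needs a full model. Neither paper decides whether $K$ can be scored by
itself.

Over all stationary processes it cannot, for a familiar reason. Level
sets of elicitable functionals are convex \citep{Osband1985}, and a
mixture of two Poisson processes with different intensities does not
have the Poisson $K$-function. But such a mixture is not ergodic, and
few modellers would entertain it. Under the usual assumption that
distant regions decouple, the class of distributions is not convex and
this argument is lost.

We study the question for processes with a known dependence range $R$,
observed in a bounded open window $W$ that admits translation edge
correction up to a radius $r\le R$. There are three main results.

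Theorem~\ref{thm:class} classifies the consistent scoring functions
for $K(r)$ under stationarity. It covers all scores if $W$ has no
three points at mutual distances above $R$, and all scores built from
points and pairs in any window. If $\diam W\le R$, the expected score
cannot depend on the report. Otherwise it is $\lambda^2$ times a
Bregman function, up to a term free of the report. In particular,
$K(r)$ is elicitable if and only if $\diam W>R$, and the same holds
for the whole function on $(0,r]$.

Theorem~\ref{thm:size} gives the price. In the same two cases, the
variance of the score differential divided by its squared mean has,
under Poisson data, an explicit minimum over all consistent scores.
This ratio governs the sample size of the test of \citet{Diebold1995}.
The minimum contains a term inversely proportional to the measure of
the pairs in $W$ that are more than $R$ apart, and a joint report
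avoids this term. For small forecast errors the bound is
asymptotically sharp among all consistent scores, whatever the size of
the window.

Theorem~\ref{thm:inhom} shows that stationarity cannot be relaxed. For
the inhomogeneous $K$-function of \citet{Baddeley2000} at radius $r$,
a consistent score almost surely does not depend on the report, in any
window.

The Bregman form goes back to \citet{Savage1971}, and
\citet{Gneiting2011} extends it to ratios of expectations. These
results concern rich classes of distributions in which one can form
mixtures. The closest work on non-convex classes is that of
\citet{Casalaina2017}, who score a report against several independent
observations. They bound the number of observations needed for an
identifiable property through the degree of polynomials vanishing on
its level sets, an idea that \citet{Halmos1946} used for unbiased
estimation. We borrow this idea. Here, however, there is a single
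dependent observation, no identification function is assumed, and the
scores themselves are to be found. Further sources of the methods are
named where they are used.

Section~\ref{sec:context} fixes the setting and constructs the
processes on which all lower bounds rest. Section~\ref{sec:class}
contains the classification and Section~\ref{sec:size} the sample size
bounds. Section~\ref{sec:inhom} turns to inhomogeneous processes, and
Section~\ref{sec:discussion} concludes.

\section{Scoring functions and finitely dependent processes}
\label{sec:context}

\subsection{Technical context}

All point processes are simple and live on $\real^d$. They are
observed in a nonempty bounded open set $W$, and $\Mz$ denotes the
finite subsets of $W$. We write $|A|$ for Lebesgue measure, $B_s$ for
the closed ball of radius $s$ around zero, and $\#\psi$ for the number
of points of a finite pattern $\psi$. Integrals over patterns in a
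bounded set $A$ are defined by
\[
\int_A f(\psi)\dd\psi:=\sum_{n\ge0}\frac1{n!}\int_{A^n}
f(\{y_1,\dots,y_n\})\dd y_1\cdots\dd y_n ,
\]
and they obey the standard identity
\begin{equation}\label{eq:split}
\int_A\sum_{\chi\subseteq\psi}f(\chi,\psi\setminus\chi)\dd\psi
=\int_A\int_A f(\chi,\chi')\dd\chi\dd\chi' .
\end{equation}
The \emph{product densities} $\rho=\rho_P$ of a process $\Phi$ with
law $P$ satisfy
$\E_P\sum_{\psi\subseteq\Phi\cap A}f(\psi)=\int_Af\rho\dd\psi$ for
$f\ge0$. We call $P$ \emph{Ruelle bounded} if
$\rho(\psi)\le\xi^{\#\psi}$ for some $\xi<\infty$. In this case $\rho$
determines $P$ through the generating functional
\begin{equation}\label{eq:pgf}
\E_P\prod_{y\in\Phi\cap A}(1+h(y))
=\int_A\rho(\psi)\prod_{y\in\psi}h(y)\dd\psi,\qquad -1\le h\le0 .
\end{equation}

Fix $R>0$. A process is \emph{$R$-dependent} if its restrictions to
sets more than $R$ apart are independent. Join two points of a pattern
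if their distance is at most $R$, and call the connected components
\emph{clusters}. By \eqref{eq:pgf}, a Ruelle bounded process is
$R$-dependent if and only if $\rho(\psi)$ is almost everywhere the
product of $\rho(\chi)$ over the clusters $\chi$ of $\psi$. Let $m$ be
the largest number of points of $W$ with mutual distances above $R$. A
pattern in $W$ has at most $m$ clusters, and $m\ge2$ if and only if
$\diam W>R$.

A stationary process with intensity $\lambda_P>0$ has pair correlation
function $g_P(h)=\rho_P(\{0,h\})/\lambda_P^2$ and $K$-function
$K_P(s)=\int_{B_s}g_P(h)\dd h$. Let $\cP_R$ be the class of
stationary, $R$-dependent, Ruelle bounded laws with $\lambda_P>0$ and
$K_P>0$ on $(0,\infty)$. For its members we use translation invariant,
everywhere bounded versions of the densities of each order. The class
contains the Poisson process $\Pi_\ell$ of every intensity $\ell>0$.
The Ruelle bound only strengthens our negative results, since a score
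that is consistent on a larger class is consistent on $\cP_R$.

Throughout we fix $r\in(0,R]$ and put $\beta:=|B_r|$, the Poisson
value of $K(r)$. Larger radii add nothing, as $g_P=1$ outside $B_R$.
We assume that the continuous function $\gamma(h):=|W\cap(W+h)|$ is
positive on $B_r$, which is the usual condition for translation edge
correction.

A \emph{scoring function} for $K(r)$ is a map
$S:(0,\infty)\times\Mz\to\real$ such that each $S(x,\cdot)$ is
integrable under every law in the class. We write $S(x,\Phi)$ for
$S(x,\Phi\cap W)$. The score is \emph{consistent} if $x=K_P(r)$
minimizes $\E_PS(x,\Phi)$ for all $P$ in the class, and \emph{strictly
consistent} if the minimizer is unique. The definitions for other
functionals are analogous, and a functional with a strictly consistent
score is \emph{elicitable}. No regularity in $x$ is assumed. We say
that $S$ is of \emph{second order} if each difference
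$S(x',\varphi)-S(x,\varphi)$ is a sum of contributions from the
subpatterns of $\varphi$ with at most two points. A \emph{Bregman
function} has the form $b(x,y)=-f(x)-f'(x)(y-x)$, where $f$ is convex
on $(0,\infty)$ and $f'(x)$ is a subgradient at $x$.

\begin{lemma}[expansion of expected scores]\label{lem:expand}
Let $D:\Mz\to\real$ be integrable under every $\Pi_\ell$, and set
$\widehat D(\psi):=\sum_{\chi\subseteq\psi}
(-1)^{\#(\psi\setminus\chi)}D(\chi)$. Then
$\int_W|\widehat D(\psi)|\,\xi^{\#\psi}\dd\psi<\infty$ for all
$\xi>0$, and every Ruelle bounded law $P$ satisfies
\[
\E_PD(\Phi)=\int_W\widehat D(\psi)\rho_P(\psi)\dd\psi .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:split} the first integral is at most
$e^{2\xi|W|}\,\E_{\Pi_\xi}|D|$. M\"obius inversion gives
$D(\varphi)=\sum_{\psi\subseteq\varphi}\widehat D(\psi)$, and we take
expectations.
\end{proof}

For a difference $D$ of second order scores, $\widehat D$ vanishes on
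patterns with more than two points.

\subsection{Sparse processes with prescribed clusters}

At low intensity the product densities of small clusters can be chosen
freely. The next lemma belongs to the realizability theory of
\citet{Ambartzumian1991} and \citet{Kuna2007}. For $N=1$ it gives
Shearer's point process \citep{HoferTemmel2017}. We include a proof,
by an induction in the style of \citet{Dobrushin1996}.

\begin{lemma}[sparse processes]\label{lem:sparse}
For $N\ge1$ and $C\ge1$ there is $a_0>0$ with the following property.
Let $0<a\le a_0$, and let $w$ be a measurable, translation invariant
function of connected patterns with
\begin{equation}\label{eq:admissible}
C^{-1}a^{\#\chi}\le w(\chi)\le Ca^{\#\chi}\quad\text{if }\#\chi\le N,
\qquad w(\chi)=0\quad\text{if }\#\chi>N .
\end{equation}
Then $\rho(\psi):=\prod_{\chi\text{ cluster of }\psi}w(\chi)$ gives
the product densities of a stationary, $R$-dependent, Ruelle bounded
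point process.
\end{lemma}

\begin{proof}
Put $\varepsilon:=C^Na$. Let $y\notin\psi$, and let $\chi$ be the
cluster of $y$ in $\psi\cup\{y\}$. Then
\begin{equation}\label{eq:local}
\rho(\psi\cup\{y\})=c(y,\psi)\rho(\psi),\qquad
0\le c(y,\psi)\le\varepsilon ,
\end{equation}
where $c(y,\psi):=w(\chi)/\rho(\chi\setminus\{y\})$ if $\#\chi\le N$,
and $c(y,\psi):=0$ otherwise. This factor depends only on the points
of $\psi$ within distance $NR$ of $y$. In particular
$\rho(\psi)\le\varepsilon^{\#\psi}$.

Tile $\real^d$ by half-open unit cubes, and let $M$ be the number of
cubes within distance $NR$ of a given one. Choose $a_0$ so that
$4^M(e^\varepsilon-1)\le1/2$. For a finite union $A$ of cubes define
\[
Z(\psi,A):=\int_A(-1)^{\#\chi}\rho(\psi\cup\chi)\dd\chi .
\]
We claim that for every cube $E$ outside $A$ and every $\psi$,
\begin{equation}\label{eq:induction}
0\le\tfrac12Z(\psi,A)\le Z(\psi,A\cup E)\le2Z(\psi,A).
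\end{equation}
Assume this for all unions with fewer cubes than $A$, and remove from
$A$ the cubes within distance $NR$ of $E$ to obtain $A'$. Since
$Z(\cdot,\emptyset)=\rho\ge0$, the induction hypothesis gives
$0\le2^{-M}Z(\cdot,A')\le Z(\cdot,A)\le2^MZ(\cdot,A')$. Let
$\chi\subset E$ be disjoint from $\psi$. When its points are added one
by one, the factors in \eqref{eq:local} are not affected by points in
$A'$. Hence $Z(\psi\cup\chi,A')\le\varepsilon^{\#\chi}Z(\psi,A')$, and
therefore
\[
0\le Z(\psi\cup\chi,A)\le4^M\varepsilon^{\#\chi}Z(\psi,A).
\]
Now $Z(\psi,A\cup E)=\int_E(-1)^{\#\chi}Z(\psi\cup\chi,A)\dd\chi$
differs from $Z(\psi,A)$ by at most $4^M(e^\varepsilon-1)Z(\psi,A)$.
This proves \eqref{eq:induction}.

By \eqref{eq:split} and the binomial theorem,
\[
\int_AZ(\psi\cup\chi,A)\dd\chi=\rho(\psi),\qquad
\int_EZ(\psi\cup\chi,A\cup E)\dd\chi=Z(\psi,A).
\]
Thus the nonnegative functions $Z(\cdot,A)$, restricted to patterns in
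$A$, are a projective family of Janossy densities with total mass
$\rho(\emptyset)=1$. Their projective limit has product densities
$\rho$. Stationarity and $R$-dependence follow from \eqref{eq:pgf}.
\end{proof}

\section{Consistent scoring functions for the $K$-function}
\label{sec:class}

Let $F:=|\{(y,z)\in W^2:\|y-z\|>R\}|$, which is positive if and only
if $\diam W>R$. Consider the sums over ordered pairs of distinct
points
\[
\kappa(\varphi):=\sideset{}{^{\neq}}\sum_{y,z\in\varphi}
\frac{\one(\|y-z\|\le r)}{\gamma(y-z)},\qquad
\tau(\varphi):=\frac1F\sideset{}{^{\neq}}\sum_{y,z\in\varphi}
\one(\|y-z\|>R),
\]
the second of which needs $F>0$. For $P\in\cP_R$ we have
$\E_P\kappa=\lambda_P^2K_P(r)$ and $\E_P\tau=\lambda_P^2$. So $K(r)$
is a ratio of expectations, and the score
\begin{equation}\label{eq:Sf}
S_f(x,\varphi):=\big(xf'(x)-f(x)\big)\tau(\varphi)-f'(x)\kappa(\varphi)
\end{equation}
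has expectation $\lambda_P^2\,b(x,K_P(r))$. It is consistent for every
convex $f$, and strictly consistent if $f$ is strictly convex. The
substance of the following theorem is that nothing else is possible.

\begin{theorem}[classification]\label{thm:class}
Let $S$ be a scoring function for $K(r)$ on $\cP_R$. Assume that
$m\le2$ or that $S$ is of second order.
\begin{enumerate}[label=(\roman*)]
\item If $\diam W>R$, then $S$ is consistent if and only if there are
a Bregman function $b$ and a map $c:\cP_R\to\real$ such that
\begin{equation}\label{eq:class}
\E_PS(x,\Phi)=c(P)+\lambda_P^2\,b(x,K_P(r))
\qquad\text{for all }x>0,\ P\in\cP_R .
\end{equation}
Every Bregman function occurs.
\item If $\diam W\le R$, then $S$ is consistent if and only if
$\E_PS(x,\Phi)$ is constant in $x$ for every $P\in\cP_R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is clear, and \eqref{eq:Sf} realizes every $b$. Let $S$ be
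consistent, and put $D_{x,x'}:=S(x',\cdot)-S(x,\cdot)$.

\emph{Step 1: a polynomial family.} Fix $P\in\cP_R$ and $N\ge2$. For
$\theta=(\theta_0,\dots,\theta_N)\in\real^{N+1}$ and connected $\chi$
define
\[
w_\theta(\chi):=\begin{cases}
\theta_1,&\#\chi=1,\\
\theta_n+\theta_0\rho_P(\chi),&\#\chi=n\in\{2,\dots,N\},\\
0,&\#\chi>N .
\end{cases}
\]
Let $\rho_\theta$ be the product of $w_\theta$ over clusters, and set
\[
p_{x,x'}(\theta):=\int_W\widehat D_{x,x'}(\psi)\rho_\theta(\psi)\dd\psi .
\]
Under either assumption of the theorem, only patterns with at most two
clusters contribute. Hence $p_{x,x'}$ is a polynomial of degree at
most two. We also use the linear coordinates
\[
\ell:=\theta_1,\qquad
\nu:=\beta\theta_2+\theta_0\lambda_P^2K_P(r),\qquad
z:=(\theta_0,\theta_3,\dots,\theta_N).
\]
Whenever Lemma~\ref{lem:sparse} applies to $w_\theta$, it yields a law
$Q_\theta\in\cP_R$ with intensity $\ell$ and $K(r)=\nu/\ell^2$. By
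Lemma~\ref{lem:expand}, $p_{x,x'}(\theta)=\E_{Q_\theta}D_{x,x'}$.

Let $J\subset(0,\infty)$ be a compact interval. Choose $C>1$ with
$J\subset(\beta/C,\beta C)$, and let $a=a_0$ be as in
Lemma~\ref{lem:sparse}. At $\theta=(0,a,xa^2/\beta,a^3,\dots,a^N)$ the
inequalities \eqref{eq:admissible} are strict, uniformly in $x\in J$.
So there is a nonempty open set $O$ of pairs $(\ell,z)$ with $\ell>0$
such that the lemma applies at $(\ell,x\ell^2,z)$ for all
$(\ell,z)\in O$ and $x\in J$. Consistency gives
\begin{equation}\label{eq:signs}
p_{x,x'}(\ell,x\ell^2,z)\ \ge\ 0\ \ge\ p_{x,x'}(\ell,x'\ell^2,z),
\qquad(\ell,z)\in O,\ x,x'\in J .
\end{equation}

\emph{Step 2: only two monomials survive.} Fix a norm on the
polynomials of degree at most two in $(\ell,\nu,z)$. Write each of
them as
\[
p=\alpha(p)\,\ell^2-\eta(p)\,\nu+\pi(p),
\]
where $\pi(p)$ collects all other monomials. We claim that for every
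$\varepsilon>0$,
\begin{equation}\label{eq:claim}
\|\pi(p_{x,x'})\|\le\varepsilon\,\eta(p_{x,x'})
\end{equation}
holds for all $x<x'$ in $J$ with $x'-x$ small enough.

Otherwise there are $x_j<x_j'$, both converging to some $x\in J$, that
violate \eqref{eq:claim}. The corresponding polynomials are nonzero.
After normalization and along a subsequence, they converge to some $p$
of norm one. By \eqref{eq:signs}, $p(\ell,x\ell^2,z)$ vanishes on $O$,
hence identically. Thus $x\ell^2-\nu$ divides $p$, and comparing
degrees gives $p=c_0(x\ell^2-\nu)$ with a constant $c_0\neq0$. Next
take the difference of the two outer terms in \eqref{eq:signs}, divide
by $(x_j'-x_j)\ell^2$, and pass to the limit. This shows
$\partial p/\partial\nu\le0$, so $c_0>0$. Hence $\pi(p)=0$ and
$\eta(p)>0$, which means that \eqref{eq:claim} does hold for large
$j$. This contradiction proves the claim.

Since $p_{x,x''}=p_{x,x'}+p_{x',x''}$, summing over a fine partition
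extends \eqref{eq:claim} to all $x<x'$ in $J$. As $\varepsilon$ and
$J$ are arbitrary, $\pi(p_{x,x'})=0$ for all $x,x'>0$.

\emph{Step 3: return to $P$.} We have shown that
\begin{equation}\label{eq:twoterms}
p_{1,x}(\theta)=\alpha(x)\theta_1^2
-\eta(x)\big(\beta\theta_2+\theta_0\lambda_P^2K_P(r)\big)
\end{equation}
for all $\theta\in\real^{N+1}$ and suitable numbers $\alpha(x)$ and
$\eta(x)$. Compare the coefficients of $\theta_1^2$ and of $\theta_2$.
They show that $\alpha(x)$ is the integral of $\widehat D_{1,x}$ over
the two-point patterns in $W$ of diameter above $R$, and that
$-\beta\eta(x)$ is the integral over the other two-point patterns.
Neither depends on $P$ or $N$.

Now take $\theta=(1,\lambda_P,0,\dots,0)$. Then $\rho_\theta$ equals
$\rho_P$ on almost all patterns whose clusters have at most $N$
points, and it vanishes on the patterns with a larger cluster. Letting
$N\to\infty$ in \eqref{eq:twoterms}, we obtain from
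Lemma~\ref{lem:expand} and dominated convergence that
\[
\E_PS(x,\Phi)-\E_PS(1,\Phi)=\lambda_P^2\big(\alpha(x)-\eta(x)K_P(r)\big)
\qquad\text{for all }P\in\cP_R .
\]

\emph{Step 4: Savage's argument.} By Step~1 every $y>0$ is a value of
$K(r)$. So consistency implies that
\[
f(y):=\eta(y)y-\alpha(y)=\sup_{x>0}\big(\eta(x)y-\alpha(x)\big).
\]
This function is convex with subgradient $\eta$, and
$\alpha(x)-\eta(x)y=-f(x)-\eta(x)(y-x)$. This proves (i). If
$\diam W\le R$, then $\alpha=0$ by Step~3. The last display then gives
$\eta(x)\le\eta(y)$ for all $x,y$, so $\eta$ is the constant
$\eta(1)=0$. This proves (ii).
\end{proof}

The weight $\lambda_P^2$ in \eqref{eq:class} has a practical meaning.
In the setting of the theorem, an average of scores over forecast
cases necessarily emphasizes the cases with high intensity, although
no intensity is reported. We next pass from one radius to the function
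valued reports of \citet{Brehmer2024}.

\begin{cor}[function valued reports]\label{cor:function}
The restriction of the $K$-function to $(0,r]$ is elicitable on
$\cP_R$ if and only if $\diam W>R$. If $\diam W\le R$ and $S$ is
consistent for it, then under each $\Pi_\ell$ all reports
$s\mapsto t|B_s|$, $t>0$, have the same expected score.
\end{cor}

\begin{proof}
Let $\kappa_s$ denote $\kappa$ at radius $s$. If $\diam W>R$, the
score
\[
\int_0^r\big(K(s)^2\tau(\varphi)-2K(s)\kappa_s(\varphi)\big)\dd s
\]
has expectation $\lambda_P^2\int_0^r(K-K_P)^2\dd s$ plus a term free
of $K$. It is strictly consistent because the $K$-functions of $\cP_R$
are continuous.

For the converse, let $\cP_R^\circ$ consist of the laws in $\cP_R$
whose pair correlation function is constant on $B_R$. If
$P\in\cP_R^\circ$, then so are the laws $Q_\theta$ above. Hence the
proof of Theorem~\ref{thm:class} applies to this subclass. On it, the
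score that $S$ gives to the report $s\mapsto x|B_s|/\beta$ is
consistent for $K(r)$, and part (ii) applies.
\end{proof}

In particular, the $K$-function is not elicitable on the ergodic or on
the mixing processes with finite second moments, in any bounded
window, since these classes contain $\cP_R$ for $R=\diam W$. It is the
known bound on the range that makes \eqref{eq:Sf} work.

The assumption of Theorem~\ref{thm:class} cannot be omitted.

\begin{example}[three separated points]
Let $d=1$ and $W=(0,T)$ with $T>2R$, so that $m\ge3$. A normalized
count $\tau_3$ of the triples with mutual distances above $R$ has mean
$\lambda_P^3$. Consider also the triples made of a pair at lag
$|h|\le r$ and a third point more than $R$ away from both. Weight each
by the inverse of the measure of the placements in $W$ of such triples
with lag $h$. This measure is positive because $r+R<T$, and the
weighted count $\kappa_3$ has mean $\lambda_P^3K_P(r)$. The score
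$x^2\tau_3-2x\kappa_3$ is strictly consistent. Its expectation carries
the weight $\lambda_P^3$, so it is not of the form \eqref{eq:class}.
\end{example}

\section{Sample size}\label{sec:size}

Assume in this section that $\diam W>R$. Let the data follow
$\Pi=\Pi_\lambda$, so that the correct report is $\beta$, and let a
competitor report $x\neq\beta$. For a score $S$ that is consistent on
$\cP_R$, put
\[
n(S,x):=\frac{\Var_\Pi D}{(\E_\Pi D)^2},\qquad
D:=S(x,\Phi)-S(\beta,\Phi),
\]
with $n(S,x):=\infty$ if the mean is zero or the variance is infinite.
\citet[Section~S4.2]{Brehmer2024} assess sample sizes by the rule of
thumb of \citet{Lehr1992}. According to it, a Diebold--Mariano test at
level $0.05$ needs about $8\,n(S,x)$ independent patterns for power
$0.8$. Define
\begin{equation}\label{eq:nstar}
n^*(x):=\frac4{\lambda|W|}+\frac{2G}{\lambda^2(x-\beta)^2}
+\frac{2x^2}{\lambda^2F(x-\beta)^2},\qquad
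G:=\int_{B_r}\frac{\dd h}{\gamma(h)} .
\end{equation}

\begin{theorem}[optimal noise-to-signal ratio]\label{thm:size}
Let $\diam W>R$, $\lambda>0$, and $0<x\neq\beta$.
\begin{enumerate}[label=(\roman*)]
\item There is a consistent second order score $S$, depending on $x$
and $\lambda$, with $n(S,x)=n^*(x)$. Strictly consistent second order
scores come arbitrarily close.
\item If $S$ is consistent, and if $m=2$ or $S$ is of second order,
then $n(S,x)\ge n^*(x)$.
\item For every value of $m\ge2$, the infimum over all consistent
scores satisfies
\[
\lim_{x\to\beta}\,(x-\beta)^2\inf_Sn(S,x)
=\lim_{x\to\beta}\,(x-\beta)^2n^*(x)
=\frac2{\lambda^2}\Big(G+\frac{\beta^2}F\Big).
\]
\end{enumerate}
\end{theorem}

The proof uses the chaos expansion of the Poisson process on $W$
\citep[Chapters~12 and~18]{Last2017}. Let $I_n$ be the $n$-fold
Wiener--It\^o integral under $\Pi$, and write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and
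norm of $L^2(\Pi)$. Integrals of different orders are orthogonal, and
$\|I_n(f)\|^2=n!\,\lambda^n\int_{W^n}f^2$ for symmetric $f$. Every
$D\in L^2(\Pi)$ can be written as $\sum_{n\ge0}I_n(f_n)/n!$ with
symmetric kernels $f_n$. For $D=\prod_{y\in\Phi\cap W}(1+h(y))$ with
$-1\le h\le0$, the kernels are $f_n=e^{\lambda\int_Wh}\,h^{\otimes n}$.
We identify an even function $u$ on $\real^d$ with the kernel
$u(y-z)$.

\begin{lemma}[perturbations of the Poisson process]\label{lem:density}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Under $P\in\cP_R$, the pattern $\Phi\cap W$ has a density
$L_P\in L^2(\Pi)$, given by
\[
L_P=\sum_{n\ge0}\frac{I_n(c_n)}{n!\,\lambda^n},\qquad
c_n(\psi):=\sum_{\chi\subseteq\psi}
(-\lambda)^{\#(\psi\setminus\chi)}\rho_P(\chi)\quad(\#\psi=n).
\]
For $P=\Pi_\ell$ we have $c_n=(\ell-\lambda)^n$.
\item Let $u$ be bounded, even, measurable and zero outside $B_R$, and
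let $\ell>0$. For small $|t|$ there is a law $P_{\ell,t}\in\cP_R$ with
intensity $\ell$ and pair correlation function $1+tu$, whose density
$L_{\ell,t}$ satisfies, in $L^2(\Pi)$ as $t\to0$,
\[
L_{\ell,t}\to L_{\Pi_\ell},\qquad
L_{\lambda,t}=1+\tfrac t2I_2(u)+O(|t|^{3/2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Ruelle bound gives $|c_n|\le(\lambda+\xi)^n$, so the series
converges in $L^2(\Pi)$. Its inner product with $\prod(1+h(y))$ is
$e^{\lambda\int_Wh}\sum_n\frac1{n!}\int_{W^n}h^{\otimes n}c_n$. By
\eqref{eq:split} this equals \eqref{eq:pgf}. Generating functionals
determine finite signed measures on $\Mz$, so the series is the
density.

(ii) We may assume $t\neq0$ and $\sup|u|>0$. Put
$a:=\ell\,(2|t|\sup|u|)^{1/2}$. For small $|t|$,
Lemma~\ref{lem:sparse} with $N=C=2$ gives a law $Q$ with weights
$w(\{y\})=a$ and $w(\{y,z\})=a^2+\ell^2tu(y-z)$. Let $P_{\ell,t}$ be
its superposition with an independent Poisson process of intensity
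$\ell-a$. This law has the required intensity and pair correlation
function, and its kernels are
\[
c_n(\psi)=\sum_{\chi\subseteq\psi}
(\ell-a-\lambda)^{\#(\psi\setminus\chi)}\rho_Q(\chi),
\qquad\text{where }\rho_Q(\chi)\le(2a)^{\#\chi}.
\]
They tend to $(\ell-\lambda)^n$, and dominated convergence gives the
first claim. For $\ell=\lambda$ we find $c_1=0$, $c_2=\lambda^2tu$ and
$|c_n|\le(3a)^n$. The terms with $n\ge3$ thus have total norm
$O(a^3)=O(|t|^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
(i) Let $k$ be the kernel of the pair sum $x\tau-\kappa$, and put
$\bar k(y):=\int_Wk(y,z)\dd z$. Then $\int_W\bar k=x-\beta$ and
$\int_{W^2}k^2=G+x^2/F$. Define
\[
V(\varphi):=x\tau(\varphi)-\kappa(\varphi)
-2\lambda\sum_{y\in\varphi}\Big(\bar k(y)-\frac{x-\beta}{|W|}\Big).
\]
The last sum has mean zero under every stationary law. It is a control
variate of the kind used by \citet{Stein1993} and \citet{Landy1993}.
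Hence $\E_PV=\lambda_P^2(x-K_P(r))$ on $\cP_R$. Under $\Pi$,
\[
V=\lambda^2(x-\beta)+\frac{2\lambda(x-\beta)}{|W|}I_1(1)+I_2(k),
\]
so that $\Var_\Pi V/(\E_\Pi V)^2=n^*(x)$. For a report $y$, set
$S(y,\varphi):=\one(y\ge x)V(\varphi)$ if $x>\beta$, and
$S(y,\varphi):=-\one(y\le x)V(\varphi)$ if $x<\beta$. This is an
elementary score in the sense of \citet{Ehm2016}. It is consistent,
and $D=\pm V$. Adding a small multiple of $S_f$ with $f(y)=y^2$ makes
it strictly consistent.

(ii) Assume $n(S,x)<\infty$. By Theorem~\ref{thm:class},
$\E_PD/\lambda_P^2$ is an affine function of $K_P(r)$. It is positive
at $\beta$ and nonpositive at $x$. After multiplying $D$ by a nonzero
constant, we therefore have
\begin{equation}\label{eq:root}
\langle D,L_P\rangle=\lambda_P^2(\tilde x-K_P(r)),\qquad P\in\cP_R,
\end{equation}
for some $\tilde x\neq\beta$ in the closed interval between $\beta$
and $x$. Let $f_n$ be the chaos kernels of $D$. For $P=\Pi_\ell$,
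\eqref{eq:root} reads
$\sum_n\frac{(\ell-\lambda)^n}{n!}\int_{W^n}f_n=\ell^2(\tilde x-\beta)$.
Hence
\[
\int_Wf_1=2\lambda(\tilde x-\beta),\qquad
\int_{W^2}f_2=2(\tilde x-\beta).
\]
Differentiating \eqref{eq:root} along $P_{\lambda,t}$ at $t=0$ gives
$\int_{W^2}f_2u=-2\int_{B_r}u$. With $u=\one_{B_R}$, this shows that
the integral of $f_2$ over the pairs at distance above $R$ is
$2\tilde x$. With $u=\one_{B_r}/\gamma$, it gives
$\int_{W^2}f_2u=-2G$, while $\int_{W^2}u^2=G$. Apply the
Cauchy--Schwarz inequality to $f_1$, and to $f_2$ on each of the two
disjoint sets of pairs. We obtain
\[
\Var_\Pi D\ge\lambda\int_Wf_1^2+\frac{\lambda^2}2\int_{W^2}f_2^2
\ge\frac{4\lambda^3(\tilde x-\beta)^2}{|W|}
+2\lambda^2\Big(G+\frac{\tilde x^2}F\Big).
\]
Thus $n(S,x)\ge n^*(\tilde x)$. Finally, $n^*$ increases on
$(0,\beta)$ and decreases on $(\beta,\infty)$, so
$n^*(\tilde x)\ge n^*(x)$.

(iii) In view of (i), only the lower bound is needed. Put
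$\sigma^2:=G+\beta^2/F$. Let $0\neq t_j\to0$, and let $S_j$ be
consistent with $n(S_j,\beta+t_j)<\infty$. Scale the score
differentials $D_j$ to have norm one. With $d_j:=\E_\Pi D_j>0$ we then
have $n(S_j,\beta+t_j)=d_j^{-2}-1$. It suffices to prove
\begin{equation}\label{eq:goal}
\limsup_j\frac{d_j}{|t_j|}\le\frac{\lambda}{\sqrt2\,\sigma},
\end{equation}
and we may pass to a subsequence along which the upper limit is
attained and $D_j$ converges weakly to some $U$ with $\|U\|\le1$.
Apply Lemma~\ref{lem:density} with
\[
u:=v\one_{B_R}+\frac{\one_{B_r}}{\sigma^2\gamma},\qquad
v:=\frac\beta{F\sigma^2}.
\]
One checks that $\int_{B_r}u=1$ and $\int_{W^2}(u-v)^2=\sigma^{-2}$.
The law $P_{\ell,t_j}$ has $K(r)=\beta+t_j$. So for each $\ell>0$ and
large $j$, consistency gives
\[
\langle D_j,L_{\Pi_\ell}\rangle\ge0\ge\langle D_j,L_{\ell,t_j}\rangle .
\]
In the limit, $\langle U,L_{\Pi_\ell}\rangle=0$ for all $\ell>0$. The
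coefficient of $(\ell-\lambda)^2$ in this identity yields
$\langle U,I_2(1)\rangle=0$. For $\ell=\lambda$, the second inequality
gives
\[
d_j\le\langle D_j,1-L_{\lambda,t_j}\rangle
=-\tfrac12t_j\langle D_j,I_2(u)\rangle+O(|t_j|^{3/2}).
\]
Hence the left side of \eqref{eq:goal} is at most
\[
\tfrac12|\langle U,I_2(u)\rangle|=\tfrac12|\langle U,I_2(u-v)\rangle|
\le\tfrac12\|I_2(u-v)\|=\frac\lambda{\sqrt2\,\sigma}. \qedhere
\]
\end{proof}

The last term of \eqref{eq:nstar} disappears when both forecasters
also report the correct intensity.

\begin{example}[joint reports]\label{ex:joint}
Put $\bar k_r(y):=\int_W\one(\|y-z\|\le r)\,\gamma(y-z)^{-1}\dd z$ and
\[
V'(\varphi):=x\Big(\frac{2\lambda\,\#\varphi}{|W|}-\lambda^2\Big)
-\kappa(\varphi)
+2\lambda\sum_{y\in\varphi}\Big(\bar k_r(y)-\frac\beta{|W|}\Big).
\]
Its mean is $e(\lambda_P,K_P(r))$, where
$e(\ell,y):=x(2\lambda\ell-\lambda^2)-\ell^2y$. If $\varsigma$ is the
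sign of $x-\beta$, then the score
$\one(\varsigma e(\ell,y)\le0)\,\varsigma V'(\varphi)$ of a report
$(\ell,y)$ is consistent for the pair $(\lambda_P,K_P(r))$. The
differential between the reports $(\lambda,x)$ and $(\lambda,\beta)$
is $\varsigma V'$. The calculation in the proof of part (i) shows that
its noise-to-signal ratio is the sum of the first two terms of
\eqref{eq:nstar}. For small errors, the best score for $K(r)$ alone is
thus worse than this joint score by the factor $1+\beta^2/(FG)$.
\end{example}

\begin{example}[interval and square]
For $W=(0,T)$ with $R<T\le2R$ we have $m=2$, so \eqref{eq:nstar} is
the exact minimum over all consistent scores. Here $\beta=2r$,
$F=(T-R)^2$ and $G=2\log(T/(T-r))$. For $T=1$, $R=0.9$ and $r=0.1$ the
factor in Example~\ref{ex:joint} is about $20$. For the unit square
and $r<1$, we have $m=2$ when $R$ is close to $\sqrt2$, and
$F\sim\frac23(\sqrt2-R)^4$. For a fixed forecast error, the optimal
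ratio then grows like $(\sqrt2-R)^{-4}$.
\end{example}

\section{The inhomogeneous $K$-function}\label{sec:inhom}

Many applications involve an intensity that varies in space. Following
\citet{Baddeley2000}, one then assumes
$\rho(\{y,z\})=\lambda(y)\lambda(z)g(y-z)$ and again defines
$K(r)=\int_{B_r}g$. Let $\cP_R^{\rm inh}$ be the class of
$R$-dependent, Ruelle bounded laws of this form, with $\lambda(\cdot)$
bounded away from zero and $K(r)>0$. For this class the conclusion is
stronger than in Theorem~\ref{thm:class}(ii), and the size of the
window plays no role.

\begin{theorem}[no window suffices]\label{thm:inhom}
Let $S$ be consistent for $K(r)$ on $\cP_R^{\rm inh}$. Then for all
$x,x'>0$ we have $S(x,\Phi)=S(x',\Phi)$ almost surely under every law
in $\cP_R^{\rm inh}$.
\end{theorem}

\begin{proof}
Put $D_{x,x'}:=S(x',\cdot)-S(x,\cdot)$ as before. Let
$E_1,\dots,E_n\subset W$ be disjoint cubes of diameter below $R$.
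Assume that for $i\neq j$ the distances between points of $E_i$ and
points of $E_j$ are either all below $R$ or all above $R$. The cluster
sizes of a pattern in $\bigcup_iE_i$ then depend only on its vector
$\omega=(\omega_1,\dots,\omega_n)$ of cube counts. Put $N:=\max(n,2)$,
and let $\Omega$ be the finite set of count vectors whose clusters
have at most $N$ points. For $\omega\in\Omega$, let $j(\omega)$ be the
number of clusters with at least two points. Let $d_\omega(x,x')$ be
the integral of $\widehat D_{x,x'}$ over the patterns in
$\bigcup_iE_i$ with count vector $\omega$.

Let $J\subset(0,\infty)$ be a compact interval. For some small $a$ and
all $y\in J$, Lemma~\ref{lem:sparse} provides a process with weight
$a$ for single points and weight $(y/\beta)a^{\#\chi}$ for
$2\le\#\chi\le N$. Thin it independently, retaining points with
probability $q_i\in(0,1)$ in $E_i$ and with probability $\delta>0$
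elsewhere. The result belongs to $\cP_R^{\rm inh}$, and its pair
correlation function equals $y/\beta$ on $B_R$, so that $K(r)=y$. By
Lemma~\ref{lem:expand}, as $\delta\to0$ the mean of $D_{x,x'}$
converges to
\begin{equation}\label{eq:inhom}
\sum_{\omega\in\Omega}d_\omega(x,x')\,(y/\beta)^{j(\omega)}
\prod_{i=1}^n(aq_i)^{\omega_i}.
\end{equation}
For $x,x'\in J$, consistency makes \eqref{eq:inhom} nonnegative at
$y=x$ and nonpositive at $y=x'$.

Fix $x$ in the interior of $J$. Suppose that the vector
$d(x,x')\in\real^\Omega$ is nonzero for a sequence of $x'\to x$.
Normalize it and pass to a limit. We obtain a nonzero vector for which
\eqref{eq:inhom} vanishes at $y=x$ for all $q\in(0,1)^n$. This is
impossible, because distinct $\omega$ give distinct monomials in $q$.
Hence $d(x,x')=0$ for $x'$ near $x$. By additivity and connectedness,
$d(x,x')=0$ for all $x,x'>0$.

The choice $\omega=0$ gives $\widehat D_{x,x'}(\emptyset)=0$. The
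choice $\omega=(1,\dots,1)$ shows that $\widehat D_{x,x'}$ integrates
to zero over $E_1\times\dots\times E_n$. Almost every point of $W^n$
is the centre of arbitrarily small cubes of this product form. By
Lebesgue's differentiation theorem, $\widehat D_{x,x'}=0$ almost
everywhere on $W^n$, for every $n$. Hence
$D_{x,x'}(\Phi)=\sum_{\psi\subseteq\Phi\cap W}\widehat D_{x,x'}(\psi)$
vanishes almost surely under every law with product densities.
\end{proof}

The processes in this proof have a constant pair correlation function
on $B_R$. So the argument also applies to consistent scores for the
whole function on $(0,r]$. Any two reports of the form
$s\mapsto t|B_s|$ then receive the same score almost surely.

\section{Discussion}\label{sec:discussion}

The joint report in Proposition~S3 of \citet{Brehmer2024} might seem
to be a feature of their construction. Our results show how far it can
be removed. The intensity can be dropped for stationary processes with
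a known dependence range that is smaller than the diameter of the
window, and the score \eqref{eq:Sf} then requires nothing beyond pair
counts. It cannot be dropped if the range may reach the diameter, or
if the intensity may vary in space. The transition is gradual in
statistical terms, because the sample size \eqref{eq:nstar} grows
without bound as the distant pairs run out. Cosmologists know a
related effect as the integral constraint: estimating the mean density
from a bounded survey biases the estimated correlation function
\citep{Peebles1980}. Theorem~\ref{thm:class}(ii) shows that in small
windows no choice of score avoids the underlying difficulty.

Some questions remain. For $m\ge3$ we have classified only the scores
of second order. Theorem~\ref{thm:size}(iii) shows that higher orders
gain nothing, to leading order, against small errors under Poisson
data, but they may help against large errors. The sample size bounds
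concern a single radius and Poisson data, and it would be useful to
have their counterparts for strongly clustered processes such as
earthquake catalogues.

\end{document}
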